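# The Limit of the Graph Fourier Transform Beyond Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Fourier transform (GFT) is known to converge at the nonzero eigenvalues of a graphon. This leaves out the part of a signal that lies in the kernel of the graphon, and all but a vanishing fraction of the Fourier coefficients. This paper describes the missing part for $n$-node graphs sampled from a graphon. It is shown that: (i) for every graphon and every finite-energy signal, the energy in the kernel settles at eigenvalues of order $\sqrt n$, according to an explicit measure that we call the *fine spectrum*; (ii) when edge probabilities are bounded away from 0 and 1, the individual GFT coefficients in the bulk converge to independent Gaussians, whose variances are given by the fine spectrum. No bandlimitedness, smoothness, rank or eigengap assumption is made. As consequences, we show that the performance of filters $\sqrt n$ times sharper than graphon filters is transferable, and we compute the limiting distance between the GFTs of two graphs of the same family.

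## I. Introduction

Fourier analysis on a large graph is expensive, and it must be redone whenever the graph changes. Graphon signal processing, developed by Ruiz, Chamon and Ribeiro [1] (see also [2]), attaches the analysis to the limit of a family of graphs instead. Its first theorem says that the GFT converges to the graphon Fourier transform (WFT) if the signal is bandlimited and the graphon has no repeated eigenvalues. As stressed in [1, Remark 2], classical Fourier analysis needs no bandlimitedness for such a statement. The obstacle is frequency zero, where graph eigenvectors cannot be matched with graphon eigenfunctions. Ghandehari, Janssen and Kalyaniwalla [3] extended the theorem to arbitrary graphons by using projections onto the eigenspaces of nonzero eigenvalues. Related constructions appear in [4], [5].

Most of the transform, however, sits at frequency zero. On an Erdős–Rényi graph, the WFT predicts one coefficient, the mean of the signal. It says nothing about the other $n-1$, which carry all of the variance. On any graphon, the same is true of the variation of a signal among nodes with identical connection probabilities.

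This paper shows that these coefficients also have a limit determined by the graphon signal. Our contributions are: (i) we define the fine spectrum (Def. 1) and prove that, together with the WFT, it accounts for all the energy of the GFT (Thm. 1); (ii) we find the joint limit law of individual coefficients in the bulk (Thm. 2); (iii) we derive the consequences for transferring filters and comparing GFTs across graphs (Cors. 1 and 2).

The closest earlier work is in random matrix theory. The limiting distribution of the eigenvalues is known [6], [7], and local laws for matrices with variance profiles are developed in [8], [9]. Gaussian limits for eigenvector projections are known for generalized Wigner matrices [10]–[12], for Erdős–Rényi and regular graphs [13], and for deformed and Gaussian-divisible ensembles [14], [15]. To our knowledge, they were not known for general graphons. Here the variance profile is merely measurable, and the mean of the rescaled adjacency matrix has diverging norm and unbounded rank. This mean changes the answer, through the projection in Def. 1.

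Our stability estimate follows [7], our resolvent estimate is a simple version of that in [9], and the strategy of adding and then removing a small Gaussian matrix comes from [12], [13]. In place of the eigenvector moment flow of [12]–[15], we use a monotonicity property obtained by rotating pairs of eigenvectors (Lemma 2).

Sec. II fixes the model, Sec. III defines the limit objects, Sec. IV contains the convergence results, and Sec. V gives examples. Technical proofs are in the appendices. We write $\|\cdot\|$ for $L^2$, Euclidean and operator norms, $\|w\|_n^2=n^{-1}\sum_i|w_i|^2$, and $z=E+i\eta$ with $\eta>0$. Constants $c,C>0$ do not depend on $n$.

## II. Sampled Graphs and Their Frequencies

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$, and a graphon signal is a real function $X\in L^2([0,1])$. Let $T_W$ be the integral operator with kernel $W$. Denote its nonzero eigenvalues by $\theta_1,\theta_2,\dots$ and the corresponding real orthonormal eigenfunctions by $\varphi_j$. These satisfy $|\varphi_j|\le1/|\theta_j|$. The WFT coefficients are $\hat X_j=\int X\varphi_j$. If $P$ is the orthogonal projection onto $\ker T_W$, then
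$$\|X\|^2=\sum_j\hat X_j^2+\|PX\|^2 .$$

Draw independent uniform labels $u_1,\dots,u_n\in[0,1]$, and join each pair $i\ne j$ independently with probability $W(u_i,u_j)$. Let $S$ be the adjacency matrix. Put $F^{(n)}=(F(u_i))_{i\le n}$ for $F\in L^2$. The sampled signal is $x=X^{(n)}$. Computing the variance of the $i$th entry given $u_i$ shows that
$$\mathbb E\,\|n^{-1}SF^{(n)}-(T_WF)^{(n)}\|_n^2\le 2\|F\|^2/n. \tag{1}$$
The same bound holds with $\mathbb E[S\mid u]$ in place of $S$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S/\sqrt n$, with real orthonormal eigenvectors $v_k$. The GFT is $\hat x_k=v_k^{\mathsf T}x$. We call $\lambda_k$ the *fine frequency* of $v_k$. Its *coarse frequency* is $\lambda_k/\sqrt n$, the eigenvalue of $S/n$ used in [1].

## III. The Fine Spectrum of a Graphon Signal

Let $V=W(1-W)$ be the variance of the edges. By [7, Thm. 2.1], for each $z$ the equation
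$$-\frac1{m_z(u)}=z+(T_Vm_z)(u) \tag{2}$$
has a unique bounded solution with positive imaginary part. Moreover, $m_z(u)=\int(\lambda-z)^{-1}\rho_u(d\lambda)$ for probability measures $\rho_u$ supported in $[-1,1]$. Put $\rho=\int\rho_u\,du$.

**Definition 1 (Fine spectrum).** Regard $z+T_Vm_z$ as a multiplication operator, and let
$$\mathcal R(z)=-\big(P\,(z+T_Vm_z)\,P\big)^{-1}P,$$
where the inverse is taken on the complexified kernel of $T_W$. The fine spectrum of $(W,X)$ is the measure $\mu_X$ on $\mathbb R$ such that
$$\int\frac{\mu_X(d\lambda)}{\lambda-z}=\int_0^1X(u)\,(\mathcal R(z)X)(u)\,du .$$

**Definition 2 (Interior graphons and the bulk).** A graphon is *interior* if $\delta\le W\le1-\delta$ for some $\delta>0$. Its *bulk* is
$$\mathcal B=\Big\{E\in\mathbb R:\ \inf_{0<\eta\le1}\operatorname{Im}\int_0^1 m_{E+i\eta}(u)\,du>0\Big\}.$$

**Proposition 1.** *For every $(W,X)$, Def. 1 determines a positive measure of mass $\|PX\|^2$. If $W$ is interior, then $\mathcal B$ is open and $\rho(\mathcal B)=1$. On $\mathcal B$, the measures $\rho$ and $\mu_X$ have continuous densities $\rho'>0$ and $\mu_X'$.*

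*Proof.* See Appendix A. ∎

The fine spectrum thus has exactly the mass that the WFT misses. For $E\in\mathcal B$, the energy per eigenvector is
$$\sigma_X^2(E)=\mu_X'(E)/\rho'(E).$$

## IV. The GFT Converges at Both Scales

### A. Convergence of the energy distribution

Our first result holds for all graphon signals.

**Theorem 1 (Two-scale limit of the GFT).** *For every graphon $W$, every $X\in L^2$ and every continuous $h:[-1,1]\times[-\infty,\infty]\to\mathbb R$,*
$$\frac1n\sum_{k=1}^n h\Big(\frac{\lambda_k}{\sqrt n},\lambda_k\Big)\hat x_k^2\ \longrightarrow\ \sum_j h(\theta_j,\operatorname{sgn}(\theta_j)\infty)\,\hat X_j^2+\int h(0,E)\,\mu_X(dE)$$
*in probability.*

In particular, none of the energy $\|PX\|^2$ escapes to the scales between $\sqrt n$ and $n$.

Both of our theorems rest on a resolvent estimate, for which we need some conventions. For $i\neq j$ put $D_{ij}=W(u_i,u_j)/\sqrt n$ and $V_{ij}=V(u_i,u_j)$, and let $D_{ii}=V_{ii}=0$. Appendix B lists countably many laws of large numbers for the labels. It suffices to prove each theorem along a subsequence of any given subsequence, so we may assume that these laws hold almost surely. We fix labels for which they hold, and **all lemmas are conditional on these labels**.

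Call a random real symmetric matrix $H$ *admissible* if its entries on and above the diagonal are independent and centered, $n\mathbb EH_{ij}^2=V_{ij}$ for $i\ne j$, and $\mathbb E|\sqrt nH_{ij}|^p\le C_p$ for all $i,j,p$. The matrix $S/\sqrt n-D$ is admissible. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$, uniformly in the deterministic parameters.

If $W$ is interior, let $J\subset\mathcal B$ be a nondegenerate compact interval. Otherwise let $J=\emptyset$. Define
$$\mathcal D=\{z:|E|\le1,\ \eta\ge1\}\cup\{z:E\in J,\ \eta>0\}.$$

**Lemma 1 (Local law).** *Fix $\tau\in(0,1)$. Let $H$ be admissible, $G(z)=(D+H-z)^{-1}$ and $s(z)=n^{-1}\operatorname{tr}G(z)$. Let $a,b$ be deterministic unit vectors. W.o.p., for all $z,z'\in\mathcal D$ with imaginary parts in $[n^{-1+\tau},2]$:*

*(a) $|a^{\mathsf T}G(z)b|\le C$;*

*(b) $s(z)=\int\frac{\rho(d\lambda)}{\lambda-z}+o(1)$ and $\frac1nx^{\mathsf T}G(z)x=\int\frac{\mu_X(d\lambda)}{\lambda-z}+o(1)$, with uniform deterministic error bounds;*

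*(c) $|s(z)-s(z')|\le C|z-z'|+Cn^{-\tau/13}$.*

*Proof.* See Appendix C. ∎

*Proof of Thm. 1.* Consider the measures $\nu_n=n^{-1}\sum_k\hat x_k^2\,\delta_{(\lambda_k/\sqrt n,\lambda_k)}$ on the compact set $[-1,1]\times[-\infty,\infty]$. By (1) and $\|S/n\|\le1$, we have $n^{-1}x^{\mathsf T}(S/n)^px\to\int X\,T_W^pX$ for each $p\ge0$. The first marginal therefore converges to $\sum_j\hat X_j^2\delta_{\theta_j}+\|PX\|^2\delta_0$. By Lemma 1(b), the second marginal converges vaguely on $\mathbb R$ to $\mu_X$.

Pass to a subsequence on which both limits hold almost surely. Any limit point of $\nu_n$ is supported on $\{0\}\times[-\infty,\infty]$ and the points $(\theta,\operatorname{sgn}(\theta)\infty)$ with $\theta\neq0$. It gives mass $\|PX\|^2$ to the first set, and its restriction to $\{0\}\times\mathbb R$ is $\mu_X$. By Prop. 1, no mass remains for $(0,\pm\infty)$. This identifies the limit. ∎

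**Corollary 1 (Transferability of sharp filters).** *Let $h$ be as in Thm. 1, and let $y=Y^{(n)}$ be a target signal with $Y\in L^2$. Then $\|y-h(S/n,S/\sqrt n)x\|_n^2$ converges in probability to a constant determined by $W,X,Y$ and $h$.*

*Proof.* Expand the square. Apply Thm. 1 to $(h^2,X)$ and, for the cross term, to $(h,X\pm Y)$. ∎

On the coarse frequency axis, these filters may have slopes of order $\sqrt n$. They lie outside the fixed Lipschitz class of [1], yet their error on one large graph predicts their error on another.

### B. Convergence of individual coefficients

Thm. 1 gives the energy in a frequency band. The main result of the paper describes each coefficient in the band. Since eigenvectors have arbitrary signs, it is stated for magnitudes.

**Theorem 2 (Gaussian limit of the GFT).** *Let $W$ be interior and $X\in L^2$. Let $E_1,\dots,E_r\in\mathcal B$, not necessarily distinct, and let $k_1,\dots,k_r$ be distinct deterministic indices with $k_a/n\to\rho((E_a,\infty))$. Then the eigenvalues $\lambda_{k_a}$ are simple with probability tending to one, and*
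$$\big(|\hat x_{k_1}|,\dots,|\hat x_{k_r}|\big)\ \longrightarrow\ \big(\sigma_X(E_1)|N_1|,\dots,\sigma_X(E_r)|N_r|\big)$$
*in distribution, where $N_1,\dots,N_r$ are independent standard Gaussians.*

We first record three consequences of Lemma 1. They hold for the eigenvalues and GFT of $D+H$, for any admissible $H$. Fix $k=k_a$ and $E=E_a$, and take $J$ with $E$ in its interior.

First, $\lambda_k$ lies w.o.p. in any fixed neighborhood of $E$. This follows from (b) and $\rho'(E)>0$.

Second, for $\eta=n^{-1+\tau}$ and fixed $\alpha<\alpha'$, w.o.p.
$$\frac1{n\eta}\sum_{l:\ \lambda_l-\lambda_k\in[\alpha\eta,\alpha'\eta]}(1,\hat x_l^2)=(\alpha'-\alpha)\big(\rho'(\lambda_k),\mu_X'(\lambda_k)\big)+o(1). \tag{3}$$
Indeed, center the two spectral measures at $\lambda_k$ and rescale them by $\eta$. By (b) with $\tau/2$, their Poisson integrals are asymptotically constant on compact subsets of the upper half-plane. The measures therefore approach the corresponding multiples of Lebesgue measure vaguely.

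Third, $\hat x_l^2\le\eta\operatorname{Im}x^{\mathsf T}G(\lambda_l+i\eta)x$. So for every $\tau>0$, w.o.p.
$$\hat x_l^2\le Cn^{\tau}\quad\text{whenever }\lambda_l\in J. \tag{4}$$

Next we replace a small part of the edge noise by Gaussian noise. Let $H=S/\sqrt n-D$, and let $Q$ be an independent symmetric matrix with density proportional to $e^{-n\operatorname{tr}Q^2/4}$. For $0\le t\le T:=n^{-3/4}$, define
$$(A_t)_{ij}=D_{ij}+\sqrt{1-t/V_{ij}}\,H_{ij}+\sqrt t\,Q_{ij}\quad(i\ne j),\qquad (A_t)_{ii}=\sqrt t\,Q_{ii}.$$
Each $A_t-D$ is admissible, $A_0=S/\sqrt n$, and $A_T=B+\sqrt TQ$ with $B$ independent of $Q$.

In the next two lemmas, $\lambda_j$ and $v_j$ belong to $A_T$, and the eigenvectors carry independent uniform signs. Given $B$, their density with respect to Lebesgue and Haar measure is proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)\,\exp\Big(-\frac n{4T}\sum_j\lambda_j^2+\frac n{2T}\sum_j\lambda_j\,v_j^{\mathsf T}Bv_j\Big). \tag{5}$$
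Let $\mathbb E'$ denote expectation given $B$ and all the eigenvalues, and put
$$\beta_j=\mathbb E'[v_j^{\mathsf T}Bv_j],\qquad\Gamma_{jl}=\frac nT(\lambda_j-\lambda_l)\,v_j^{\mathsf T}Bv_l .$$
Let $R_{jl}$ be the infinitesimal rotation with $R_{jl}v_j=v_l$ and $R_{jl}v_l=-v_j$.

**Lemma 2 (Rotation identity).** *For $j\neq l$ and smooth functions $\Phi$ of the eigenvectors,*
$$\mathbb E'[R_{jl}\Phi]=-\mathbb E'[\Gamma_{jl}\Phi],\qquad\mathbb E'[\Gamma_{jl}^2]=\frac nT(\lambda_j-\lambda_l)(\beta_j-\beta_l).$$
*In particular, $\beta_1\ge\dots\ge\beta_n$.*

*Proof.* The derivative of the exponent in (5) along $R_{jl}$ is $\Gamma_{jl}$. Invariance of Haar measure gives the first identity. For the second, take $\Phi=\Gamma_{jl}$ and use $R_{jl}(v_j^{\mathsf T}Bv_l)=v_l^{\mathsf T}Bv_l-v_j^{\mathsf T}Bv_j$. Its left side is nonnegative, which gives the ordering. ∎

Thus the law of two eigenvectors is nearly rotation invariant when $\beta_j$ and $\beta_l$ are close enough. Because the $\beta_j$ are ordered, this can be deduced from an estimate on their averages.

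**Lemma 3 (Nearby eigenvalues).** *Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, supported in the interior of $J$, and equal to one near $E$.*

*(a) $\mathbb E\big[\chi(\lambda_k)\sum_{l\ne k}|\lambda_l-\lambda_k|^{-1}\big]\le n^{1+o(1)}$.*

*(b) There is an event $\mathcal A$, determined by the eigenvalues and holding w.o.p., such that for large $n$*
$$\mathbb E\Big[1_{\mathcal A}\max_{l:\,|\lambda_l-\lambda_k|< n^{-7/8}}|\beta_l-\beta_k|\Big]\le Tn^{-1/120}.$$

*Proof.* See Appendix D. ∎

**Lemma 4 (Removing the Gaussian noise).** *The eigenvalues $\lambda_{k_a}$ of $A_0$ are simple with probability tending to one. If $\Phi$ is smooth and bounded with bounded derivatives, the values of $\mathbb E\Phi(\hat x_{k_1}^2,\dots,\hat x_{k_r}^2)$ for $A_0$ and $A_T$ differ by $o(1)$.*

*Proof.* See Appendix E. ∎

*Proof of Thm. 2.* By Lemma 4, it suffices to treat $A_T$. Fix $a$, put $k=k_a$ and $\eta_1=n^{-1+1/240}$, and let
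$$\mathcal I=\{l:|\lambda_l-\lambda_k|\le\eta_1\}\setminus\{k_1,\dots,k_r\}.$$
Write $\operatorname{av}$ for the average over $l\in\mathcal I$. By (3), we may include $\mathcal I\neq\emptyset$ in the event $\mathcal A$. By (3), and by (4) with $\tau<1/240$, w.o.p.
$$\operatorname{av}\hat x_l^2=\sigma_X^2(\lambda_k)+o(1). \tag{6}$$
Exceptional events are negligible in what follows, since $\hat x_l^2\le\|x\|^2\le Cn$. Lemmas 2 and 3(b) give
$$\mathbb E[1_{\mathcal A}\operatorname{av}\Gamma_{kl}^2]\le\frac nT\,\eta_1\,Tn^{-1/120}=n^{-1/240}. \tag{7}$$

Let $\Phi=\exp(i\sum_b\xi_b\hat x_{k_b})$ with $\xi\in\mathbb R^r$. For $l\in\mathcal I$,
$$R_{kl}(\hat x_l\Phi)=(i\xi_a\hat x_l^2-\hat x_k)\Phi .$$
Both $\mathcal I$ and $\mathcal A$ are determined by the eigenvalues, so Lemma 2 yields
$$\mathbb E\big[1_{\mathcal A}(i\xi_a\operatorname{av}\hat x_l^2-\hat x_k)\Phi\big]=-\mathbb E\big[1_{\mathcal A}\operatorname{av}(\Gamma_{kl}\hat x_l)\,\Phi\big].$$
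The right side tends to zero by Cauchy–Schwarz, (6) and (7). Using (6) on the left, we find that the characteristic function $f_n(\xi)=\mathbb E\Phi$ satisfies
$$\partial_af_n(\xi)=-\sigma_X^2(E_a)\,\xi_af_n(\xi)+o(1),\qquad a=1,\dots,r,$$
uniformly on bounded sets. Since $f_n(0)=1$, integration gives $f_n(\xi)\to\exp(-\frac12\sum_a\sigma_X^2(E_a)\xi_a^2)$. ∎

### C. Comparing the GFTs of two graphs

One of the motivating scenarios of [1] compares the GFTs of a signal on two graphs of the same size. The corresponding experiment sorts the coefficients before comparing them. Thm. 2 quantifies the effect of sorting.

**Corollary 2 (Distance between GFTs).** *Let $W$ be interior with simple nonzero eigenvalues, and suppose that $\mu_X(\mathbb R\setminus\mathcal B)=0$. Let $\hat x,\hat x'$ be the GFTs of two independent $n$-node samples of $(W,X)$. Then, in probability,*
$$\frac1n\sum_k\big(|\hat x_k|-|\hat x'_k|\big)^2\to\Big(2-\frac4\pi\Big)\|PX\|^2 .$$
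*If each list of magnitudes is first sorted by size, the limit is zero.*

*Proof.* For almost every $\alpha\in(0,1)$ there is an $E\in\mathcal B$ with $\rho((E,\infty))=\alpha$. Apply Thm. 2 with $r\le2$ to indices $\lceil\alpha n\rceil$, and use dominated convergence to compute means and variances of empirical averages. It follows that the empirical law of $(|\hat x_k|,|\hat x_k'|)$ converges in probability to that of $(\sigma|N_1|,\sigma|N_2|)$. Here $\sigma=\sigma_X(E)$ with an independent $E\sim\rho$, so $\mathbb E\sigma^2=\|PX\|^2$.

Fix $\varepsilon>0$. Choose finitely many $\theta_j$ carrying all but $\varepsilon$ of $\sum_j\hat X_j^2$. The ordered positive and negative eigenvalues of $S/n$ converge to those of $T_W$, padded with zeros [16, Thm. 6.7]. Each chosen $\theta_j$ therefore corresponds to a single index $k$, the same in both graphs, and Thm. 1 gives $\hat x_k^2/n\to\hat X_j^2$.

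Keep these magnitudes and truncate all others at a level $L$ with $\mathbb E\min(\sigma^2N_1^2,L^2)\ge\|PX\|^2-\varepsilon$. The resulting vector $\tilde x$ satisfies
$$\big\||\hat x|-\tilde x\big\|_n^2\le\|x\|_n^2-\|\tilde x\|_n^2\le2\varepsilon+o(1).$$
The retained magnitudes contribute $o(1)$ to $\|\tilde x-\tilde x'\|_n^2$. The others are bounded, so their contribution converges to $\mathbb E(\min(\sigma|N_1|,L)-\min(\sigma|N_2|,L))^2$. Letting $\varepsilon\to0$ and $L\to\infty$ proves the first claim, because $\mathbb E(|N_1|-|N_2|)^2=2-4/\pi$.

The two bounded lists have the same limiting empirical law, so some permutation makes their distance $o(1)$. Sorting minimizes the distance over permutations, which proves the second claim. ∎

Under these hypotheses, the GFT magnitudes transfer index by index if and only if $PX=0$, whereas the sorted magnitudes always transfer.

## V. Examples

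### A. Homogeneous networks

Suppose that $\int V(u,v)\,dv=d>0$ for all $u$, as for Erdős–Rényi graphs and symmetric block models. Then $m_z$ is constant in $u$, and $\rho$ is the semicircle law of variance $d$. Hence $\mu_X=\|PX\|^2\rho$. For interior $W$, the bulk of the GFT is asymptotically white Gaussian noise of variance $\|PX\|^2$.

### B. Stochastic block models

Consider an interior block model with an invertible matrix of edge probabilities. Let block $b$ have measure $\pi_b$, and let $X$ have variance $s_b^2$ on it. Here $P$ subtracts block means and $m_z$ is constant on blocks, so
$$\mu_X=\sum_b\pi_bs_b^2\rho_b,\qquad\sigma_X^2(E)=\frac{\sum_b\pi_bs_b^2\rho_b'(E)}{\sum_b\pi_b\rho_b'(E)} .$$
As in the first example, $\mu_X$ is carried by the bulk.

Expanding (2) at infinity shows that the second moment of $\rho_b$ is the value of $T_V1$ on block $b$. If these values differ, zero-mean signals supported on different blocks have different fine spectra. The filters of Cor. 1 can give them different gains, while a graphon filter multiplies both by its response at zero.

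### C. Rank-one graphons

If $W(u,v)=\varphi(u)\varphi(v)$ with $\varphi\ne0$, solving for $\mathcal R(z)X$ gives
$$\int\frac{\mu_X(d\lambda)}{\lambda-z}=\int m_zX^2-\frac{(\int m_zX\varphi)^2}{\int m_z\varphi^2}.$$
The first term is the contribution of the centered adjacency matrix alone. The second need not vanish even when $X\perp\varphi$. The mean of the graph can thus shape the fine spectrum of a signal that the graphon annihilates.

## VI. Conclusions

On sampled graphs, the part of a signal that the graphon annihilates has a deterministic spectrum at scale $\sqrt n$. For interior graphons, the individual GFT coefficients in the bulk are asymptotically independent Gaussians.

Some assumption on how the graphs are generated is necessary. Complete graphs with constant weight $p$ have the same graphon limit as Erdős–Rényi graphs, but they place all the kernel energy at fine frequency zero.

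Thm. 2 does not cover coefficients at spectral edges or in gaps of $\rho$, nor graphons that approach 0 or 1. We also do not claim that $\mu_X$ is always carried by the bulk. Thm. 1 applies in all of these cases.

## References

[1] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon signal processing," *IEEE Trans. Signal Process.*, 2021. arXiv:2003.05030.

[2] M. W. Morency and G. Leus, "Graphon filters: Graph signal processing in the limit," arXiv:2003.02099.

[3] M. Ghandehari, J. Janssen, and N. Kalyaniwalla, "A noncommutative approach to the graphon Fourier transform," arXiv:2109.08646.

[4] M. Ghandehari, J. Janssen, and S. Murphy, "Unified Fourier transform on graphs sampled from stochastic block models," arXiv:2406.06306.

[5] F. Ji, J. Dai, A. Evangelidis, X. Jian, M. Rauscher, and A. Schell, "Graph spectral series and its signatures," arXiv:2610.33348.

[6] Y. Zhu, "A graphon approach to limiting spectral distributions of Wigner-type matrices," *Random Structures Algorithms*, 2020.

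[7] O. Ajanki, L. Erdős, and T. Krüger, "Quadratic vector equations on complex upper half-plane," *Mem. Amer. Math. Soc.*, 2019.

[8] O. Ajanki, L. Erdős, and T. Krüger, "Universality for general Wigner-type matrices," *Probab. Theory Related Fields*, 2017.

[9] Y. He, A. Knowles, and R. Rosenthal, "Isotropic self-consistent equations for mean-field random matrices," *Probab. Theory Related Fields*, 2018.

[10] A. Knowles and J. Yin, "Eigenvector distribution of Wigner matrices," *Probab. Theory Related Fields*, 2013.

[11] T. Tao and V. Vu, "Random matrices: Universal properties of eigenvectors," *Random Matrices Theory Appl.*, 2012.

[12] P. Bourgade and H.-T. Yau, "The eigenvector moment flow and local quantum unique ergodicity," *Comm. Math. Phys.*, 2017.

[13] P. Bourgade, J. Huang, and H.-T. Yau, "Eigenvector statistics of sparse random matrices," *Electron. J. Probab.*, 2017.

[14] L. Benigni, "Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble," *Ann. Inst. Henri Poincaré Probab. Stat.*, 2020.

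[15] J. Marcinek and H.-T. Yau, "High dimensional normality of noisy eigenvectors," *Comm. Math. Phys.*, 2022.

[16] C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi, "Convergent sequences of dense graphs II. Multiway cuts and statistical physics," *Ann. of Math.*, 2012.

## Appendix A: Proof of Proposition 1

On $\ker T_W$, the imaginary part of $P(z+T_Vm_z)P$ is at least $\inf_u\operatorname{Im}(z+T_Vm_z)\ge\eta$. So $\mathcal R(z)$ exists, is analytic, and is bounded by the reciprocal of this infimum. For $F=\mathcal R(z)X$,
$$\operatorname{Im}\int XF=\int\operatorname{Im}(z+T_Vm_z)\,|F|^2\ge0 .$$
Also $-i\eta\mathcal R(i\eta)\to P$ as $\eta\to\infty$, because $|m_z|\le1/\eta$. The Herglotz representation theorem gives $\mu_X$ and its mass.

Now let $W$ be interior, so that $V\ge c$. Write $m=m_z$. By (2), $|m|\le C/\operatorname{Im}\int m$. Hence $\operatorname{Im}\int m\le C$, and $\rho$ has a bounded density. Fatou's theorem on boundary values gives $\rho(\mathcal B)=1$.

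Suppose that $|z|\le3$ and $\operatorname{Im}\int m\ge\kappa>0$, and let constants depend on $\kappa$. By (2), $c\le\operatorname{Im}m\le|m|\le C$. We claim that
$$\|(1-m^2T_V)w\|\ge c\|w\|\quad\text{for all }w. \tag{8}$$
Write $m=|m|e^{i\vartheta}$, $f=\sin\vartheta$ and $K=|m|T_V|m|$. The imaginary part of (2) gives $Kf\le f$. Therefore
$$\|w\|^2\pm\langle w,Kw\rangle\ge\frac12\iint K(u,v)f(u)f(v)\Big|\frac{w(u)}{f(u)}\pm\frac{w(v)}{f(v)}\Big|^2du\,dv .$$
With the plus sign, the right side is at least $c\|w\|^2$, since $K(u,v)$ and $f$ are bounded below. So the spectrum of $K$ lies in $[-1+c,1]$.

Let $\|w\|=1$ and $\|w-e^{2i\vartheta}Kw\|=\varepsilon\le1$. Then $\|Kw\|\ge1-\varepsilon$, and
$$\|(1-K)w\|^2\le C\langle w,(1-K^2)w\rangle\le2C\varepsilon .$$
Thus $\|(1-e^{2i\vartheta})w\|\le\varepsilon+\sqrt{2C\varepsilon}$. Since $|1-e^{2i\vartheta}|=2f\ge c$, the number $\varepsilon$ is bounded below. Conjugating by $|m|$ proves (8).

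Differentiating (2) gives $\partial_zm=m^2(1+T_V\partial_zm)$. By (8), $\partial_zm$ is bounded in $L^2$, and the same equation then bounds it uniformly in $u$. If the infimum in Def. 2 is at least $2\kappa$ at $E$, it therefore stays at least $\kappa$ near $E$. So $\mathcal B$ is open, and both $m_z$ and $\mathcal R(z)$ extend continuously to it. Stieltjes inversion gives the densities. ∎

We have also shown that, on $\mathcal D$, the map $z\mapsto m_z$ is Lipschitz in the supremum norm, $\operatorname{Im}(z+T_Vm_z)\ge c$, and (8) holds. For $\eta\ge1$ these facts hold for every graphon, because $|m_z|\le1$ and $V\le1/4$.

## Appendix B: Laws of Large Numbers for the Labels

Let $W_r=\sum_{j\le r}\theta_j\varphi_j\otimes\varphi_j$. The matrix $D_r=(W_r(u_i,u_j)/\sqrt n)_{ij}$ has rank at most $r$. Put $V_n=(V_{ij}/n)_{ij}$ and $\mathbf m=m_z^{(n)}$, and for $h\in\mathbb C^n$ let
$$M_z(h)=\big(D-z-\operatorname{diag}(V_nh)\big)^{-1}.$$
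For fixed $z$ and $r$, the following limits hold in probability:
$$\max_i|(V_n\mathbf m)_i-(T_Vm_z)(u_i)|\to0, \tag{9}$$
$$n^{-1}\|D-D_r\|_F^2\to\|W-W_r\|^2, \tag{10}$$
$$\|x\|_n\to\|X\|,\qquad n^{-1}x^{\mathsf T}M_z(\mathbf m)x\to\int X\,\mathcal R(z)X. \tag{11}$$

Limit (9) follows from Hoeffding's inequality. Limit (10) and the first part of (11) are ordinary laws of large numbers. For the second part, (9) lets us replace $M_z(\mathbf m)$ by $M=(D+\Lambda)^{-1}$, where $\Lambda=\operatorname{diag}(1/\mathbf m)$. Both $M$ and $MD=I-M\Lambda$ are bounded.

By (1), $\varphi_j^{(n)}=\theta_j^{-1}n^{-1/2}D\varphi_j^{(n)}+o(1)$ in $\|\cdot\|_n$. Hence $\|M\varphi_j^{(n)}\|_n\to0$. By approximation,
$$\|MF^{(n)}\|_n\to0\quad\text{if }PF=0. \tag{12}$$

Now let $F\in\ker T_W$. Then $D_rF^{(n)}$ is a combination of $\varphi_1^{(n)},\dots,\varphi_r^{(n)}$. Its coefficients $\theta_jn^{-1/2}\sum_i\varphi_j(u_i)F(u_i)$ are centered and have bounded variance. So $\|MD_rF^{(n)}\|_n\to0$. Since $T_{W-W_r}F=0$, a variance computation gives
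$$\mathbb E\|(D-D_r)F^{(n)}\|_n^2\le\iint(W-W_r)^2(u,v)\,|F(v)|^2du\,dv+O_r(1/n).$$
The function $\int(W-W_r)^2(u,v)\,du=\sum_{j>r}\theta_j^2\varphi_j(v)^2$ is at most one and decreases to zero almost everywhere. Letting $r\to\infty$, we get $\|MDF^{(n)}\|_n\to0$. Equivalently,
$$\|M\Lambda F^{(n)}-F^{(n)}\|_n\to0\quad\text{if }F\in\ker T_W. \tag{13}$$
For $F=\mathcal R(z)X$ we have $P(X-F/m_z)=0$. So (12) and (13) give $\|Mx-F^{(n)}\|_n\to0$, which proves (11).

The laws assumed in Sec. IV are (9)–(11), for all $r$ and a countable dense set of $z$. By Lipschitz continuity and $|m_z|\le1/\eta$, (9) then holds uniformly on $\mathcal D$. Consequently $M_z(\mathbf m)$ is bounded and Lipschitz on $\mathcal D$, and (11) holds uniformly on its bounded subsets.

Finally, for large $n$ and all $z\in\mathcal D$,
$$\|(1-\mathbf m^2V_n)w\|_n\ge c\|w\|_n. \tag{14}$$
This is immediate for $\eta\ge1$. For $\eta<1$, fill in the diagonal of $(V_{ij})$ with $1/4$, which changes $V_n$ by $O(1/n)$. By (9), the discrete versions of $K$ and $f$ satisfy $Kf\le(1+o(1))f$. The proof of (8) then applies to $K/(1+o(1))$.

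## Appendix C: Proof of Lemma 1

We use two elementary facts. For a centered random variable $\xi$, Taylor expansion at zero gives
$$\big|\mathbb E[\xi f(\xi)]-\mathbb E\xi^2\,\mathbb Ef'(\xi)\big|\le\mathbb E\Big[(|\xi|^3+|\xi|\,\mathbb E\xi^2)\sup_{0\le\alpha\le1}|f''(\alpha\xi)|\Big]. \tag{15}$$
Write $G_{ab}=a^{\mathsf T}Gb$ for real vectors $a,b$. If $z'$ is at distance $d>0$ from the spectrum, the spectral theorem and Cauchy–Schwarz give
$$|G_{ab}(z')-G_{ab}(z)|\le\frac{|z-z'|}{\eta}\Big(1+\frac{|z-z'|}{d}\Big)\sqrt{\operatorname{Im}G_{aa}(z)\operatorname{Im}G_{bb}(z)}. \tag{16}$$

Let $g=(G_{ii})_i$ and $Z=(H+\operatorname{diag}(V_ng))G$. From $(D+H-z)G=I$ we obtain
$$G=M_z(g)(I-Z). \tag{17}$$

**Lemma 5.** *For every $\tau\in(0,1)$ there is a $\tau'>0$ with the following property. Suppose that $\eta\ge n^{-1+\tau}$ and that $|G_{ab}|\le n^{2\tau'}$ w.o.p. for each pair of deterministic unit vectors. Then $(\mathbb E|Z_{ab}|^p)^{1/p}\le C_pn^{-\tau/12}$ for all such pairs and all $p$.*

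*Proof.* We may take $a,b$ real. Let $a^j=(a_iV_{ij})_i$, so that
$$Z_{ab}=\sum_{i,j}a_iH_{ij}(Gb)_j+\frac1n\sum_jG_{jj}G_{a^jb}. \tag{18}$$
The derivative with respect to $H$ in a symmetric direction $\Delta$ satisfies $\partial_\Delta G=-G\Delta G$ and
$$\partial_\Delta Z_{ab}=a^{\mathsf T}\Delta Gb-\frac1n\sum_l(G\Delta G)_{ll}G_{a^lb}-a^{\mathsf T}Z\Delta Gb. \tag{19}$$

Fix an integer $p\ge\max(2,1/\tau')$. Put $\Theta=\sup_{a,b}(\mathbb E|Z_{ab}|^{2p})^{1/2p}$ and $F=Z_{ab}^{p-1}\overline{Z}_{ab}^{\,p}$. Let $\mathcal V$ consist of $a$, $b$, the coordinate vectors $e_i$ and the vectors $a^j$. Put $\zeta=1+\max_{w\in\mathcal V}|Z_{aw}|$. In this proof $K$ denotes a factor $O(n^{C\tau'})$ with $C$ absolute. Since $|\mathcal V|\le2n+2$, we have $(\mathbb E\zeta^{2p})^{1/2p}\le K(1+\Theta)$.

W.o.p., all entries of $G$ between vectors of $\mathcal V$ are at most $K$, all $|H_{ij}|\le Kn^{-1/2}$, and
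$$n^{-1/2}\|Gb\|=\big(\operatorname{Im}G_{bb}/(n\eta)\big)^{1/2}\le Kn^{-\tau/2}.$$
The complementary event contributes $O(n^{-q})$ to all expectations below, for every $q$. On the good event, (19) bounds the first two derivatives of $Z_{ab}$ by $K\zeta$, in any direction $ww'^{\mathsf T}+w'w^{\mathsf T}$ with $w,w'\in\mathcal V$.

These bounds persist if one entry $H_{ij}$ is multiplied by $\alpha\in[0,1]$. Indeed, the resolvent expansion preserves the bounds on $G$ and at most doubles $|(Gb)_i|+|(Gb)_j|$. By (19) and Grönwall's inequality, each $Z_{aw}$ moves by at most $Kn^{-1/2}\zeta$.

Insert (18) into $\mathbb E|Z_{ab}|^{2p}=\mathbb E[Z_{ab}F]$. The terms with $i=j$ total at most $Kn^{-\tau/2}\mathbb E|F|$. For $i\ne j$, apply (15) to $\xi=H_{ij}$ and $f=(Gb)_jF$. The leading terms sum to
$$\frac1n\sum_j\mathbb E\,\partial_{\Delta_j}\big[(Gb)_jF\big],\qquad\Delta_j=a^je_j^{\mathsf T}+e_j(a^j)^{\mathsf T}.$$
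Here $\partial_{\Delta_j}(Gb)_j=-G_{jj}G_{a^jb}-(Ga^j)_j(Gb)_j$. The first term cancels the second sum in (18). Every other term contains $(Gb)_j$, whose modulus averages to at most $Kn^{-\tau/2}$ over $j$.

In the remainders, each term of $f''$ contains $(Gb)_i$ or $(Gb)_j$, and at least $2p-3$ undifferentiated factors of $F$. Moreover,
$$n^{-3/2}\sum_{i,j}|a_i|\big(|(Gb)_i|+|(Gb)_j|\big)\le2n^{-1/2}\|Gb\| .$$
Altogether,
$$\mathbb E|Z_{ab}|^{2p}\le C_pKn^{-\tau/2}\,\mathbb E\big[\zeta^2(|Z_{ab}|+Kn^{-1/2}\zeta)^{2p-3}\big]+O(n^{-q}).$$
Let $\varepsilon=n^{-\tau/4}$ and take $\tau'$ small, independently of $p$. Hölder's inequality gives $\Theta^{2p}\le C_p\varepsilon(1+\Theta)^2(\Theta+\varepsilon)^{2p-3}$. Hence $\Theta\le C_p\varepsilon^{1/3}$. ∎

*Proof of Lemma 1.* There are three steps.

*Stability.* Note that $\|V_nw\|_\infty\le\|w\|_n$. Choose a small constant $\varepsilon_0$. By (9), $\operatorname{Im}(z+V_nh)\ge c$ whenever $z\in\mathcal D$ and $\|h-\mathbf m\|_n\le2\varepsilon_0$. So $\|M_z(h)\|\le C$ there, and the same holds with any real symmetric matrix in place of $D$.

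Let $\Psi_z(h)$ be the diagonal of $M_z(h)$, and let $\Psi_z^0(h)=-1/(z+V_nh)$. Replacing $D$ by $D_r$ changes $M_z(h)$ by at most $C\|D-D_r\|_F$ in Frobenius norm. Replacing $D_r$ by zero changes it by a bounded matrix of rank at most $r$. By (10), $\|\Psi_z-\Psi_z^0\|_n\to0$ uniformly on the ball.

By Cauchy's estimate, the derivatives of $\Psi_z-\Psi_z^0$ tend to zero on the ball of radius $\varepsilon_0$. There, the derivative of $\Psi_z^0$ is within $C\varepsilon_0+o(1)$ of $\mathbf m^2V_n$. For small $\varepsilon_0$, (14) therefore gives
$$\|h-h'\|_n\le C\big\|(h-\Psi_z(h))-(h'-\Psi_z(h'))\big\|_n \tag{20}$$
on this ball. Also $\|\mathbf m-\Psi_z(\mathbf m)\|_n=o(1)$, by (2) and (9).

*The error term.* Put $M=M_z(\mathbf m)$ and $L_j=\operatorname{diag}(V_{1j},\dots,V_{nj})$. Suppose that $\|g-\mathbf m\|_n\le\varepsilon_0$. Expand $M_z(g)$ in powers of $n^{-1}\sum_j(g_j-\mathbf m_j)L_j$ and apply Cauchy–Schwarz. This gives $|a^{\mathsf T}M_z(g)Zb|\le Z^*_{ab}$, where
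$$Z^*_{ab}=\sum_{q\ge0}\varepsilon_0^q\Big(n^{-q}\sum_{j_1,\dots,j_q}\big|a^{\mathsf T}ML_{j_1}M\cdots L_{j_q}MZb\big|^2\Big)^{1/2}.$$
All vectors tested against $Z$ here are deterministic, and we may assume that $\varepsilon_0\|M\|\le1/2$. Whenever Lemma 5 applies, Minkowski's and Markov's inequalities show that $Z^*_{ab}\le n^{-\tau/13}$ w.o.p. By (17) and (20), w.o.p.
$$\|g-\mathbf m\|_n\le\varepsilon_0\ \Longrightarrow\ \begin{cases}|G_{ab}-a^{\mathsf T}M_z(g)b|\le n^{-\tau/13},\\ \|g-\Psi_z(g)\|_n\le n^{-\tau/13},\\ \|g-\mathbf m\|_n=o(1).\end{cases} \tag{21}$$

*Descent in $\eta$.* At $\eta=2/\varepsilon_0$ the premise of (21) holds trivially. Suppose that Lemma 5 applies for all $\eta\ge\eta_*$, as it does for $\eta_*=1$. Then (21) holds w.o.p. simultaneously on a grid of mesh $n^{-4}$ in $\mathcal D\cap\{\eta_*\le\eta\le2/\varepsilon_0\}$. Since $G$ is $n^2$-Lipschitz in $z$, the conclusion at one grid point implies the premise at the next one below it. The conclusions therefore hold throughout the region, up to an error $O(n^{-2})$.

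In particular, (a) holds at height $\eta_*$. By (16), $|G_{ab}|\le Cn^{\tau'}$ w.o.p. for $\eta\ge n^{-\tau'}\eta_*$, so Lemma 5 applies down to $\max(n^{-\tau'}\eta_*,n^{-1+\tau})$. Finitely many repetitions reach $n^{-1+\tau}$.

This proves (a). Part (b) follows from (11), (21), $\|M_z(g)-M_z(\mathbf m)\|=o(1)$, and $n^{-1}\sum_im_z(u_i)\to\int m_z$. The last limit is one more law of large numbers for the labels, made uniform in $z$ as in Appendix B. For (c), we may assume that $|z-z'|$ is small. Apply (20) to $g(z)$ and $g(z')$, using (21) and the fact that $\Psi_z(h)$ is Lipschitz in $z$. ∎

## Appendix D: Proof of Lemma 3

Integrate the eigenvectors out of (5). The resulting eigenvalue density vanishes on the boundary of the chamber $\lambda_1>\dots>\lambda_n$. Its logarithmic derivative in $\lambda_j$ is $\sum_{i\ne j}(\lambda_j-\lambda_i)^{-1}+\frac n{2T}(\beta_j-\lambda_j)$. For any bounded Lipschitz vector field $f$ on the chamber, integration by parts gives
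$$\mathbb E\Big[\operatorname{div}f+\sum_{i<j}\frac{f_i-f_j}{\lambda_i-\lambda_j}+\frac n{2T}\sum_jf_j(\beta_j-\lambda_j)\Big]=0. \tag{22}$$
Below, $\chi$ stands for $\chi(\lambda_k)$, and all estimates are made for $\lambda_k$ in the support of $\chi$.

*Part (a).* Put
$$w_j=(1-n|\lambda_j-\lambda_k|)_+,\qquad r_j=\sum_l\operatorname{sgn}(\lambda_j-\lambda_l)w_l,\qquad f_j=\chi w_jr_j .$$
Let $N=\sum_l\min(1,(n|\lambda_l-\lambda_k|)^{-1})$. At most $N$ of the $w_j$ are nonzero. By Lemma 1, w.o.p. at most $Cn\eta$ eigenvalues lie within $\eta$ of $\lambda_k$, for all $\eta\ge n^{-1+\tau}$. A dyadic sum gives $N\le Cn^\tau$ w.o.p., for every $\tau>0$.

We bound the three terms of (22). First, $|\operatorname{div}f|\le CnN^2$.

Second, for $i<j$ we have $r_i-r_j\ge w_j$ and $|r_j|\le N$. So $f_i-f_j\ge\chi(w_iw_j-N|w_i-w_j|)$. Also $\sum_{i<j}|w_i-w_j|/(\lambda_i-\lambda_j)\le2nN^2$.

Third, by the ordering of the $\beta_j$,
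$$\sum_jf_j(\beta_j-\lambda_j)=\chi\sum_{i<j}w_iw_j\big[(\beta_i-\beta_j)-(\lambda_i-\lambda_j)\big]\ge-N^2/n .$$

Since $1/T\le n$, (22) yields
$$\mathbb E\Big[\chi\sum_{i<j}\frac{w_iw_j}{\lambda_i-\lambda_j}\Big]\le n^{1+o(1)} .$$
Keep only the pairs containing $k$, for which $w_k=1$. The claim follows from
$$\sum_{l\ne k}\frac1{|\lambda_l-\lambda_k|}\le\sum_{l\ne k}\frac{w_l}{|\lambda_l-\lambda_k|}+nN .$$

*Part (b).* Let $\eta=n^{-7/8}$, $\varepsilon=n^{-1/110}$ and $z_\pm=\lambda_k\pm\eta+i\eta$. Put
$$\psi_l=\operatorname{Im}\Big(\frac1{\lambda_l-z_+}-\frac1{\lambda_l-z_-}\Big)=\frac{4\eta^2(\lambda_l-\lambda_k)}{(\lambda_l-\lambda_k)^4+4\eta^4},\qquad U=\sum_l\psi_l .$$
By Lemma 1(c) with $\tau=1/8$, w.o.p. $|s(z_+)-s(z_-)|<\varepsilon$, and hence $|U|<n\varepsilon$. Let $\kappa=\min(1,n\varepsilon/|U|)$, and apply (22) to $f=\chi\kappa(\psi-Ue_k)$.

W.o.p., $\kappa$ is locally equal to one and $\sum_l|\lambda_l-z_\pm|^{-2}\le Cn/\eta$. So $|\operatorname{div}f|\le Cn/\eta$. Next, the divided difference of $(\lambda-z)^{-1}$ at $\lambda_i,\lambda_j$ is $-(\lambda_i-z)^{-1}(\lambda_j-z)^{-1}$. Therefore, w.o.p.,
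$$\sum_{i<j}\frac{\psi_i-\psi_j}{\lambda_i-\lambda_j}=-\frac{n^2}2\operatorname{Im}\big(s(z_+)^2-s(z_-)^2\big)+O(n/\eta)=O(n^2\varepsilon).$$
Also $0\le\sum_l\psi_l(\lambda_l-\lambda_k)\le Cn\eta$ w.o.p. All these quantities are always bounded by a power of $n$, so the exceptional event is negligible.

The component $-\chi\kappa Ue_k$ contributes at most $n\varepsilon\chi\sum_{l\ne k}|\lambda_l-\lambda_k|^{-1}$ to the middle term of (22). By (a), its expectation is at most $n^{2+o(1)}\varepsilon$. Since $1/(n\eta)=\eta/T=n^{-1/8}$, we conclude that
$$\mathbb E\Big[\chi\kappa\sum_l\psi_l(\beta_l-\beta_k)\Big]\le n^{1+o(1)}T\varepsilon. \tag{23}$$
Every summand here is nonnegative by Lemma 2.

Let $\mathcal A$ be the event that $\chi=\kappa=1$ and that each interval $\lambda_k\pm[\eta,2\eta]$ contains at least $cn\eta$ eigenvalues. It holds w.o.p. by (3). On these intervals $|\psi_j|\ge c/\eta$. By the ordering of the $\beta_j$, on $\mathcal A$ the sum in (23) is at least $cn\max_{|\lambda_l-\lambda_k|<\eta}|\beta_l-\beta_k|$. This proves (b). ∎

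## Appendix E: Proof of Lemma 4

Let $\varepsilon=1/100$ and $\gamma=n^{-1-\varepsilon}$. For a symmetric matrix $A$, define
$$q_k=\sum_l\frac{\gamma^2}{(\lambda_l-\lambda_k)^2+\gamma^2}.$$
If $q_k\le3/2$, every other eigenvalue is at distance at least $\gamma$ from $\lambda_k$. Let $\omega$ be a smooth function with values in $[0,1]$, equal to one on $[1,5/4]$ and to zero on $[3/2,\infty)$. Then
$$F(A)=\Phi(\hat x_{k_1}^2,\dots,\hat x_{k_r}^2)\prod_a\omega(q_{k_a})$$
is a smooth function of $A$. We show that
$$\mathbb EF(A_T)-\mathbb EF(A_0)\to0. \tag{24}$$

This suffices. Indeed, $q_k-1\le\gamma\sum_{l\ne k}|\lambda_l-\lambda_k|^{-1}$, so Lemma 3(a) gives $\mathbb E\prod_a\omega(q_{k_a})\to1$ for $A_T$. By (24) with $\Phi=1$, the same holds for $A_0$. This proves simplicity and allows us to remove the cutoffs.

*Derivatives of $F$.* Let $A$ be obtained from $A_t$ by changing the entries $(i,j)$ and $(j,i)$ by at most $n^{-1/2}$. Consider the entries of its resolvent between the vectors $e_i$, $e_j$ and $x/\sqrt n$. By Lemma 1(a) and the resolvent expansion, w.o.p. they are bounded on $J+in^{-1+\varepsilon}$, simultaneously for all such $A$. Also $\lambda_k(A)\in J$ w.o.p. Here $k=k_a$, and $J$ is the interval chosen around $E_a$.

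We may assume that $q_{k_a}\le3/2$ for all $a$, since otherwise $F$ vanishes near $A$. Let $\Omega$ be the set of complex points within $2\gamma$ of $\lambda_k$ and at distance at least $\gamma/2$ from the spectrum. By (16), the same resolvent entries are $O(n^{2\varepsilon})$ on $\Omega$.

Now add a complex number $w$, with $|w|\le cn^{-2\varepsilon}$, to the entries $(i,j)$ and $(j,i)$. The expansion of the new resolvent $G_w$ converges on $\Omega$ and preserves these bounds. So the circle $|z-\lambda_k|=\gamma/2$ still encloses exactly one eigenvalue $\lambda_k(w)$, which is analytic in $w$. The functions $\hat x_k^2$ and $q_k$ extend analytically as
$$-\frac1{2\pi i}\oint x^{\mathsf T}G_w(z)x\,dz\qquad\text{and}\qquad\frac\gamma{2i}\Big[\operatorname{tr}G_w(\lambda_k(w)+i\gamma)-\operatorname{tr}G_w(\lambda_k(w)-i\gamma)\Big].$$

The first is $O(\gamma n^{1+2\varepsilon})=O(n^\varepsilon)$. The second is $O(1)$. To see this, note that replacing $G_w$ by $G$ changes each trace by at most $C|w|(\|Ge_i\|^2+\|Ge_j\|^2)\le C/\gamma$. Replacing $\lambda_k(w)$ by $\lambda_k$ then changes it by at most $Cq_k/\gamma$.

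Cauchy's estimates now give, w.o.p.,
$$|\partial_{ij}^pF(A)|\le Cn^{9\varepsilon},\qquad p\le3. \tag{25}$$
On the exceptional event, the same argument with the trivial bound $\|G\|\le2/\gamma$ bounds these derivatives by a fixed power of $n$.

*Interpolation.* For $i<j$, put $\xi_{ij}=\sqrt{1-t/V_{ij}}\,H_{ij}$. Then $|\xi_{ij}|\le n^{-1/2}$ and $\mathbb E\xi_{ij}^2=(V_{ij}-t)/n$. Differentiating in $t$ and integrating by parts in the Gaussian variables, we get
$$\frac d{dt}\mathbb EF(A_t)=\sum_{i<j}\Big(\frac{\mathbb E\,\partial_{ij}^2F}{2n}-\frac{\mathbb E[\xi_{ij}\,\partial_{ij}F]}{2(V_{ij}-t)}\Big)+\frac1n\sum_i\mathbb E\,\partial_{ii}^2F .$$
Apply (15) to each $\xi_{ij}$. The second derivatives in the first sum cancel. Since $V_{ij}-t\ge c$, (25) bounds what remains of each summand by $Cn^{-3/2+9\varepsilon}$. Therefore
$$|\mathbb EF(A_T)-\mathbb EF(A_0)|\le CTn^{1/2+9\varepsilon}=Cn^{-1/4+9/100}\to0,$$
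which proves (24). ∎
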